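\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[The existence problem for point fields]{The existence problem for Pfaffian and determinantal point fields is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
We prove that no algorithm decides whether a kernel defines a determinantal, or a Pfaffian, random point field. This is so already for real non-Hermitian translation-invariant kernels on $\mathbb{Z}$ whose Fourier transform is a rational function of bounded degree with rational coefficients. We also show that in large degree the rational functions which define a field do not form a semialgebraic set. Thus the Macchi--Soshnikov criterion has no effective extension to general kernels. The proofs rest on a classification of the minimal negative principal minors in a family of Toeplitz matrices.
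\end{quotation}

\bigskip

\section{Introduction}

Determinantal and Pfaffian point fields are specified by a kernel, and the first thing one wants to know about a kernel is whether its field exists. For locally trace class Hermitian kernels the answer was given by Macchi \cite{macchi} and Soshnikov \cite{soshnikov}: the determinantal field exists if and only if $0\leq K\leq I$. Many natural kernels are not Hermitian, among them the kernels of the orthogonal and symplectic random matrix ensembles. Kargin \cite{kargin} found sufficient conditions for a self-dual quaternion kernel to define a Pfaffian field, showed that they are not necessary, and asked for conditions that are both necessary and sufficient. We will see that effective conditions of this kind do not exist.

We work on the integers, and we write $\mathbb{N}=\{0,1,2,\ldots\}$.

\begin{definition}
A complex-valued kernel $K(x,y)$ on $\mathbb{Z}$ is \emph{admissible} if there is a random set $\mathcal{X}\subset\mathbb{Z}$ such that
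\begin{equation*}
\mathbb{P}(S\subset\mathcal{X})=\det\left(K(x,y)\right)_{x,y\in S}
\end{equation*}
for all finite $S$. A self-dual kernel with values in the complexified quaternions is admissible if the same holds with the Moore--Dyson determinant.
\end{definition}

The field $\mathcal{X}$ is called determinantal in the first case and Pfaffian in the second. The first case is contained in the second. Indeed, the quaternion kernel with the complex matrix representation $\mathrm{diag}(K(x,y),K(y,x))$ is self-dual, and its Moore--Dyson determinants are the principal minors of $K$.

For finite sets $S\subset\Lambda$ put
\begin{equation}
\pi_{\Lambda}(S)=\det\left(\one_{S}K+\one_{\Lambda\setminus S}(I-K)\right)_{\Lambda\times\Lambda},
\label{cylinder}
\end{equation}
where the indicators act as diagonal matrices. By inclusion and exclusion, this number has to be $\mathbb{P}(\mathcal{X}\cap\Lambda=S)$. By Kolmogorov's extension theorem, $K$ is admissible if and only if all the numbers (\ref{cylinder}) are non-negative. This is the discrete form of Lenard's criterion \cite{lenard}. It is an infinite list of inequalities, and the problem is to replace it by a condition that can be checked.

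A \emph{rational symbol} is a rational function $f(z)$ with real coefficients and no poles on the unit circle. Its Laurent expansion $f(z)=\sum_{j\in\mathbb{Z}}K(j)z^{j}$ on the circle gives a translation-invariant kernel $K(x,y)=K(x-y)$, which decays exponentially. We call $f$ admissible if this kernel is.

\textbf{Example 1.} If $f$ is real on the unit circle, then the kernel is Hermitian, and $f$ is admissible if and only if $0\leq f\leq1$ on the circle. The resulting fields were studied by Lyons and Steif \cite{lyons_steif}. For $f\in\mathbb{Q}(z)$ the condition can be checked by Sturm's algorithm.

\textbf{Example 2.} The carries that occur when one adds a column of random digits form a determinantal field. Borodin, Diaconis and Fulman \cite{bdf} computed its symbol, which is rational. The kernel is in general not Hermitian.

Our main result is the following.

\begin{theorem}
\label{theorem_undecidable}
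There is an integer $d$ such that no algorithm decides whether a given rational symbol $f\in\mathbb{Q}(z)$ of degree at most $d$ is admissible. Consequently, no algorithm decides whether a translation-invariant self-dual quaternion kernel on $\mathbb{Z}$, given by a $2\times2$ matrix of such symbols, defines a Pfaffian point field.
\end{theorem}

In fact, an arbitrary Diophantine problem can be written as an existence problem for a point field.

\begin{theorem}
\label{theorem_polynomial}
Let $\Phi\in\mathbb{Z}[t,m_{1},\ldots,m_{\nu}]$. There are polynomials $F_{1},F_{2}\in\mathbb{Z}[t,z]$ such that, for every real $t$, the polynomial $F_{2}(t,\cdot)$ has no zeros on the unit circle, and the symbol $f_{t}=F_{1}(t,\cdot)/F_{2}(t,\cdot)$ is admissible if and only if
\begin{equation*}
\Phi(t,m)\geq0\quad\text{for all }m\in\mathbb{N}^{\nu}.
\end{equation*}
\end{theorem}

\textbf{Proof of Theorem \ref{theorem_undecidable}:} Let $\mathcal{E}\subset\mathbb{N}$ be recursively enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, there is a polynomial $\Phi_{0}$ with integer coefficients such that $t\in\mathbb{N}$ lies in $\mathcal{E}$ if and only if $\Phi_{0}(t,m)=0$ for some $m\in\mathbb{N}^{\nu}$. Apply Theorem \ref{theorem_polynomial} to $\Phi=\Phi_{0}^{2}-1$. For $t\in\mathbb{N}$, the symbol $f_{t}$ is admissible if and only if $t\notin\mathcal{E}$. Now take for $\mathcal{E}$ an undecidable set. $\square$

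For this family and $t\in\mathbb{N}$, the numbers (\ref{cylinder}) are rational and can be computed (see (\ref{kernel}) below). Hence no computable function of $t$ bounds the length of the shortest interval on which an inadmissible $f_{t}$ produces a negative probability. It also follows that, if ZFC is consistent, then one of these fields exists although its existence cannot be proved in ZFC. Otherwise we could decide admissibility by searching in parallel for a proof and for a negative probability.

A criterion in the form of finitely many polynomial inequalities is impossible too, even if they are allowed to contain non-computable constants.

\begin{corollary}
\label{corollary_semialgebraic}
Describe a rational symbol of degree at most $d$ by the coefficients of its numerator and denominator. For all large $d$, the admissible symbols form a subset of $\mathbb{R}^{2d+2}$ which is not semialgebraic, and is not definable in any o-minimal expansion of the real field.
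\end{corollary}

The sufficient conditions in \cite{kargin} combine two kinds of assumptions: the spectrum lies in $[0,1]$, and certain projection kernels are \emph{positive}, that is, have non-negative principal minors. The next result shows that the whole difficulty is present in the second assumption.

\begin{corollary}
\label{corollary_projection}
Let $K$ be the kernel of a rational symbol $f$, and let
\begin{equation*}
\Pi=\begin{pmatrix}K&K\\ I-K&I-K\end{pmatrix}
\end{equation*}
be regarded as a kernel on two copies of $\mathbb{Z}$. Then $\Pi^{2}=\Pi$. If $f$ is admissible, then $\Pi$ is admissible, and otherwise $\Pi$ has a negative principal minor. Hence both admissibility and positivity are undecidable for these projection kernels.
\end{corollary}

\textbf{Proof:} The identity $\Pi^{2}=\Pi$ is immediate. A principal minor that contains both copies of a site has two equal columns. The remaining principal minors are the numbers (\ref{cylinder}). If $f$ is admissible, place $\mathcal{X}$ on the first copy of $\mathbb{Z}$ and its complement on the second. $\square$

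The problem remains undecidable for the trace class kernels $2^{-|x|}\Pi(x,y)2^{-|y|}$. These factors preserve the signs of minors, and they correspond to an independent thinning of the field.

We derive Theorem \ref{theorem_polynomial} from a statement about products of matrices.

\begin{theorem}
\label{theorem_matrices}
Fix the number and the size of real square matrices $A_{1},\ldots,A_{\nu}$, and let $v,\ell$ be real vectors of the same size. Suppose that all entries lie in $[-1,1]$. There is a rational symbol $f$ which is admissible if and only if
\begin{equation}
\ell^{T}A_{i_{h}}\cdots A_{i_{1}}v\geq0\quad\text{for all }h\geq0\text{ and all }i_{1},\ldots,i_{h}.
\label{words}
\end{equation}
It is a quotient of two polynomials of fixed degree whose coefficients are affine functions, defined over $\mathbb{Q}$, of the entries. The denominator has no zeros on the unit circle.
\end{theorem}

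The proof also shows that it is undecidable whether all principal minors of an infinite Toeplitz matrix with eventually periodic rational entries are non-negative (Corollary \ref{corollary_toeplitz}). By contrast, the Toeplitz matrices in which \emph{all} minors are non-negative have an explicit description, due to Edrei \cite{edrei}.

Let us compare these results with earlier work. Lytvynov \cite{lytvynov} extended the Macchi--Soshnikov criterion to $J$-Hermitian kernels, and Koshida \cite{koshida} constructed Pfaffian fields from quasi-free states. Poinas \cite{poinas} studied non-symmetric kernels on a finite set through matrices with non-negative principal minors. On a finite set the problem is of course decidable, although Coxson \cite{coxson} proved that recognizing matrices with positive principal minors is co-NP-complete. The opposite question, which fields have a kernel, is considered in \cite{borodin_rains} and \cite{luo}. An undecidability theorem for a different class of point processes, Hawkes processes with inhibition, was recently obtained in \cite{baeumer_kresin}.

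The undecidability of (\ref{words}) is classical. See Paz \cite{paz}, and Salomaa and Soittola \cite{salomaa}, where it is derived from Hilbert's tenth problem as it is here. Kliesch, Gross and Eisert \cite{kliesch} proved the related fact that positivity of matrix product operators is undecidable. In those problems the transfer matrices can be chosen freely. For a translation-invariant determinantal kernel we can choose only one number for each distance. It is not hard to arrange, with the help of Sidon sets, that certain special configurations compute the products in (\ref{words}). The difficulty is to show that no other configuration, of any size, can be responsible for a negative probability. This is done in Proposition \ref{proposition_minimal}, which is the main step of the proof. The general idea of penalizing ill-formed configurations is familiar from the theory of translation-invariant Hamiltonians \cite{gottesman_irani}.

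The paper has the following plan. Section \ref{section_transfer} attaches a $2\times2$ matrix to every finite set of integers. Section \ref{section_words} encodes (\ref{words}) in the signs of these matrices, and Section \ref{section_minimal} classifies the minimal sets whose matrix has a negative entry. Section \ref{section_existence} constructs the symbol and proves Theorem \ref{theorem_matrices}. Section \ref{section_example} proves Theorem \ref{theorem_polynomial} and Corollary \ref{corollary_semialgebraic}. A combinatorial lemma is proved in the appendix.

\section{Transfer matrices}
\label{section_transfer}

Let $s>0$ be a small rational number. Let $a$ and $b$ be real functions on $\mathbb{Z}$ supported in $[1,R]$, with
\begin{equation}
b(j)=0\text{ for even }j,\qquad|a(j)-sb(j)|\leq C_{0}s^{2}\text{ for all }j.
\label{assumption}
\end{equation}
They will be chosen in the next section. Throughout, the constants in $O(\cdot)$ do not depend on $s$ or on the set $S$ under consideration. They depend only on $R$, $b$ and $C_{0}$, and $s$ is taken small enough in terms of these.

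Index the coordinates of $\mathbb{R}^{2}$ by $0$ and $1$, with basis $e_{0},e_{1}$. Inequalities for vectors and matrices are understood entrywise. Put
\begin{equation*}
u_{x}=(1,s)^{T}\text{ for even }x,\qquad u_{x}=(s,1)^{T}\text{ for odd }x.
\end{equation*}
Given a finite set $S\subset\mathbb{Z}$ and an \emph{initial vector} $Z\in\mathbb{R}^{2}$, let $Z(x)=Z$ for $x$ to the left of $S$, and define recursively
\begin{equation}
\psi(x)=u_{x}\cdot Z(x)+\sum_{y\in S}a(x-y)\psi(y),\qquad
Z(x+1)=Z(x)+s\one_{S}(x)\psi(x)u_{x}.
\label{recursion}
\end{equation}
To the right of $S$ the vector $Z(x)$ is constant. We write it as $T(S)Z$ and call $T(S)$ the \emph{transfer matrix} of $S$. Thus $Z(x)=T(S\cap(-\infty,x))Z$.

Let $k(j)=s\,u_{0}\cdot u_{j}+a(j)$ for $j\geq1$, and $k(j)=0$ for $j\leq0$. Then (\ref{recursion}) says that $\psi(x)=u_{x}\cdot Z+\sum_{y\in S}k(x-y)\psi(y)$. Hence, for any \emph{final vector} $Z'$, the number $W(S)=Z'\cdot T(S)Z$ is a sum over non-empty increasing chains in $S$:
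\begin{equation}
W(S)=Z'\cdot Z+s\sum_{x_{1}<\cdots<x_{h}}(Z'\cdot u_{x_{h}})\,k(x_{h}-x_{h-1})\cdots k(x_{2}-x_{1})\,(u_{x_{1}}\cdot Z).
\label{chains}
\end{equation}
If $J$ is the matrix that exchanges the two coordinates, this formula gives
\begin{equation}
T(-S)=T(S)^{T},\qquad T(S+1)=JT(S)J.
\label{symmetry}
\end{equation}
We can also run (\ref{recursion}) from right to left, starting with $Z'$. Denote the resulting analogues of $\psi(x)$ and $Z(x)$ by $\varphi(x)$ and $Z'(x)$.

\begin{lemma}
\label{lemma_identities}
For $x\in S$,
\begin{equation}
W(S)-W(S\setminus\{x\})=s\,\varphi(x)\psi(x).
\label{removal}
\end{equation}
If $S=S_{1}\cup S_{2}$ and $S_{1}$ lies to the left of $S_{2}$, then
\begin{equation}
W(S)=Z'\cdot T(S_{2})T(S_{1})Z+s\sum_{x\in S_{1},\,y\in S_{2}}\varphi(y)a(y-x)\psi(x).
\label{cut}
\end{equation}
\end{lemma}

\textbf{Proof:} The numbers $\psi(x)$ and $\varphi(x)$ are the sums over chains that end and begin at $x$, respectively. This gives (\ref{removal}). A chain that meets both $S_{1}$ and $S_{2}$ has exactly one step from a point $x\in S_{1}$ to a point $y\in S_{2}$. Write its weight as $s\,u_{y}\cdot u_{x}+a(y-x)$. The second summand gives the sum in (\ref{cut}). The first, together with the other terms of (\ref{chains}), gives the product. $\square$

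In particular, transfer matrices multiply across gaps longer than $R$.

Put
\begin{equation*}
N_{i}(x)=u_{i}\cdot Z(x),\qquad\beta^{-}(x)=\sum_{y\in S}b(x-y),
\end{equation*}
so that $N_{i}$ depends only on the parity of $i$. Similarly, put $N_{i}'(x)=u_{i}\cdot Z'(x)$ and $\beta^{+}(x)=\sum_{y\in S}b(y-x)$.

\begin{lemma}
\label{lemma_estimates}
Suppose that $Z\neq0$ and that $Z(y)\geq0$ for all $y\leq x$. Then

(i) $0<sN_{i+1}(x)\leq N_{i}(x)$ for both parities of $i$;

(ii) $N_{i}(y)=(1+O(s))N_{i}(x)$ for $x-2R\leq y\leq x$;

(iii) $\psi(x)=(1+O(s))N_{x}(x)+s\beta^{-}(x)N_{x+1}(x)$.

\noindent The mirror statements hold for $\varphi$, $N'$ and $\beta^{+}$.
\end{lemma}

\textbf{Proof:} The inequality $sN_{i+1}\leq N_{i}$ holds for every non-negative vector. Let $B=\sum_{j}|b(j)|$. We prove the other claims by induction on $x$, together with the bound
\begin{equation}
|\psi(x)|\leq(B+2)N_{x}(x).
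\label{bound}
\end{equation}
All of them are clear to the left of $S$. Suppose that they hold at all $y<x$. The product $u_{i}\cdot u_{y}$ is $1+s^{2}$ if $i\equiv y\pmod 2$, and $2s$ otherwise. In both cases $(u_{i}\cdot u_{y})N_{y}(y)\leq2N_{i}(y)$. Therefore
\begin{equation*}
|N_{i}(y+1)-N_{i}(y)|\leq2(B+2)sN_{i}(y),
\end{equation*}
which gives (i) and (ii).

Write $N_{i}$ for $N_{i}(x)$, and let $x-R\leq y<x$. If $x-y$ is even, then $a(x-y)\psi(y)=O(s^{2}N_{x})$. If $x-y$ is odd, then (\ref{recursion}), (\ref{bound}) and (ii) give $\psi(y)=(1+O(s))N_{x+1}+O(sN_{x})$. By (i) it follows that
\begin{equation*}
a(x-y)\psi(y)=sb(x-y)N_{x+1}+O(sN_{x}).
\end{equation*}
Summing over $y\in S$ we obtain (iii), with a constant that depends only on $R$, $B$ and $C_{0}$. Finally, (iii) and (i) imply (\ref{bound}) for small $s$. $\square$

\section{Encoding of matrix products}
\label{section_words}

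After adding zero rows and columns, we may assume that the matrices in Theorem \ref{theorem_matrices} have size $n-1$, where $n\geq3$ is odd.

Let $\Gamma$ be an alphabet with two letters for each of the matrices, and two more letters, called \emph{start} and \emph{end}. If $\sigma$ is neither start nor end, we denote its matrix by $A_{\sigma}$. Write $\sigma\rightarrow\tau$ if $\sigma\neq\tau$, $\sigma$ is not end, and $\tau$ is not start. A \emph{path} is a sequence $\sigma_{1}\rightarrow\cdots\rightarrow\sigma_{m}$ with $m\geq1$. Since every matrix has two letters, every product in (\ref{words}) is spelled by a path from start to end.

Put
\begin{equation*}
L=10^{2n|\Gamma|},\qquad H=100L+1,\qquad M=100H,\qquad R=150H.
\end{equation*}
Divide the numbers $10,10^{2},\ldots,L$ into sets $P_{\sigma}$ and $Q_{\sigma}^{0}$, $\sigma\in\Gamma$, with $n$ elements each, and let $Q_{\sigma}=H+Q_{\sigma}^{0}$. The set $P=\bigcup P_{\sigma}$ consists of even numbers and $Q=\bigcup Q_{\sigma}$ of odd numbers. A non-zero difference of two powers of $10$ determines both of them. We need two more properties of these sets, which are proved in the appendix.

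\begin{lemma}
\label{lemma_sidon}
(i) Let $(X,Y)$ be $(P,Q)$ or $(Q,P)$. Suppose that $|U|,|V|\geq2$ and $V-U\subset Y-X$. Then there is an integer $t$ such that either $U\subset t+X$ and $V\subset t+Y$, or $U\subset t-Y$ and $V\subset t-X$.

(ii) A set with at least three elements is contained in at most one of the sets $t+P$, $t-P$, $t+Q$, $t-Q$, $t\in\mathbb{Z}$.
\end{lemma}

We divide the odd distances $j\in[1,R]$ into three classes.
\begin{itemize}
\item The distance is \emph{attractive} if $j\in Q_{\sigma}-P_{\sigma}$ for some $\sigma$. Then $|j-H|<L$, and we put $b(j)=-2/n$.
\item It is \emph{neutral} if $j\in M+Q_{\tau}-P_{\sigma}$ or $j\in M+P_{\tau}-Q_{\sigma}$ for some $\sigma\rightarrow\tau$. Then $j$ is within $L$ of $M+H$ or of $M-H$, respectively, and we put $b(j)=0$.
\item Otherwise it is \emph{repulsive}, and we put $b(j)=2n|\Gamma|$.
\end{itemize}
There are $n^{2}|\Gamma|$ attractive distances, so one repulsive distance cancels all of them together.

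To define $a$ we need some notation. Let $\one$ be the vector of ones, and put
\begin{equation*}
\mu=1+s(1+s^{2}),\qquad w=(1,\mu,\ldots,\mu^{n-1})^{T},\qquad\omega=\one^{T}w.
\end{equation*}
Let $C$ be the lower triangular $n\times n$ matrix with ones on the diagonal and $1-\mu$ everywhere below it. Then $Cw=\one$. Let $\epsilon_{1},\ldots,\epsilon_{n}$ be the standard basis of $\mathbb{R}^{n}$, and let $E$ be the $n\times(n-1)$ matrix with columns $\epsilon_{i}-\epsilon_{n}$, so that $\one^{T}E=0$. Let $E'$ be the $(n-1)\times n$ matrix determined by $E'E=I$ and $E'w=0$. All these matrices are bounded as $s\rightarrow0$.

The function $a$ is given by the following rules, in which each set $Q_{\sigma}$ is listed in increasing order.
\begin{itemize}
\item If $j$ is repulsive, then $a(j)=sb(j)$.
\item If $j$ is attractive, then $a(j)=-2s(1+s\omega)/\omega$, with one correction. To the vector $\left(a(q-\min P_{\mathrm{start}})\right)_{q\in Q_{\mathrm{start}}}$ we add $s^{2}CEv$.
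\item If $\sigma\rightarrow\tau$, then the matrix $\left(a(M+q'-q)\right)_{q'\in Q_{\tau},\,q\in Q_{\sigma}}$ equals $s^{2}CEA_{\tau}E'$ when $\tau$ is not end, and $s^{2}C\epsilon_{1}\ell^{T}E'$ when $\tau$ is end.
\item In all other cases $a(j)=0$.
\end{itemize}
The distances in the third rule are even, distinct, and within $L$ of $M$. Condition (\ref{assumption}) holds, with $R$, $b$ and $C_{0}$ depending only on $n$ and $\nu$. Hence $s$ can be fixed in terms of $n$ and $\nu$. The numbers $a(j)$ are then affine functions, defined over $\mathbb{Q}$, of the entries of $A_{i}$, $v$ and $\ell$.

The \emph{code} of a path $\sigma_{1}\rightarrow\cdots\rightarrow\sigma_{m}$ is the set
\begin{equation*}
\bigcup_{i=1}^{m}\left(iM+(P_{\sigma_{i}}\cup Q_{\sigma_{i}})\right),
\end{equation*}
and the terms of this union are its blocks.

\begin{proposition}
\label{proposition_code}
If $S$ is the code of a path from start to end, then
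\begin{equation*}
T(S)_{10}=s^{2m+1}\,\ell^{T}A_{\sigma_{m-1}}\cdots A_{\sigma_{2}}v.
\end{equation*}
For the code of any other path, $T(S)_{10}=0$.
\end{proposition}

\textbf{Proof:} Run (\ref{recursion}) with $Z=e_{0}$. Points in non-adjacent blocks are more than $R$ apart, and odd distances between adjacent blocks are neutral. Since differences of powers of $10$ are distinct, $a(x-y)$ with $x,y\in S$ can be non-zero only if $x$ is odd and $y$ is either an even point of the same block or an odd point of the preceding block.

Suppose that the recursion enters a block with the vector $(\zeta,0)^{T}$. The values of $\psi$ at the even points of the block satisfy $C\psi=\zeta\one$, so they form the vector $\zeta w$. After these points $Z(x)=\zeta(1+s\omega,s^{2}\omega)^{T}$, and $u_{1}\cdot Z(x)=\zeta(s+2s^{2}\omega)$. Hence the values at the odd points satisfy
\begin{equation*}
C\psi=\zeta\left(s+2s^{2}\omega-2s(1+s\omega)\right)\one+C\eta=-s\zeta\one+C\eta,
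\end{equation*}
where $C\eta$ is the contribution of the preceding block, or of the correction for the start letter. Thus these values form the vector $-s\zeta w+\eta$. When the recursion leaves the block, the coordinate of $Z(x)$ with index $1$ is
\begin{equation*}
\zeta s^{2}\omega+s\left(-s\zeta\omega+\one^{T}\eta\right)=s\,\one^{T}\eta.
\end{equation*}

Let $\eta_{i}$ be the vector $\eta$ of the $i$-th block. Then $\eta_{1}=s^{2}Ev$ if $\sigma_{1}$ is start, and $\eta_{1}=0$ otherwise. Since $E'w=0$, we have $\eta_{i}=s^{2}EA_{\sigma_{i}}E'\eta_{i-1}$ if $i\geq2$ and $\sigma_{i}$ is not end. In all these cases $\one^{T}\eta_{i}=0$, so the next block is again entered with a vector of the form $(\zeta,0)^{T}$. If $m\geq2$ and $\sigma_{m}$ is end, then $\one^{T}\eta_{m}=s^{2}\ell^{T}E'\eta_{m-1}$. The proposition follows from $E'E=I$. $\square$

\section{Minimal negative configurations}
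\label{section_minimal}

Call a finite set $S$ \emph{critical} if $T(S)$ has a negative entry and $T(S')\geq0$ for every proper subset $S'$. By (\ref{symmetry}), translations and reflections of a critical set are critical.

\begin{proposition}
\label{proposition_minimal}
After a translation, and possibly a reflection, every critical set $S$ is the code of a path, and then $T(S)_{10}<0$ while the other three entries of $T(S)$ are strictly positive.
\end{proposition}

\textbf{Proof:} Choose $Z,Z'\in\{e_{0},e_{1}\}$ so that $W(S)<0$. For $x\leq\max S$ the set $S\cap(-\infty,x)$ is a proper subset of $S$, so $Z(x)\geq0$. Hence Lemma \ref{lemma_estimates} and its mirror image apply at every point of $S$. They also apply at these points when $S$ is replaced by a subset.

\emph{Step 1: sources and sinks.} By (\ref{removal}), $\varphi(x)\psi(x)<0$ for all $x\in S$. Call $x$ a \emph{sink} if $\psi(x)<0$, and a \emph{source} if $\varphi(x)<0$. Every point of $S$ has exactly one of these types.

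Let $x$ be a sink. Parts (i) and (iii) of Lemma \ref{lemma_estimates} give
\begin{equation}
\beta^{-}(x)\leq-1+O(s),\qquad N_{x}(x)=O(s)N_{x+1}(x).
\label{sink}
\end{equation}
Since $\beta^{-}(x)$ is a multiple of $2/n$ and $n$ is odd, we get $\beta^{-}(x)<-1$. Therefore no point of $S$ lies at a repulsive distance to the left of $x$, and more than $n/2$ points lie at attractive distances to the left of $x$. The second estimate in (\ref{sink}) and Lemma \ref{lemma_estimates}(ii) show that two sinks at distance at most $R$ have the same parity. As attractive distances are odd, the points at attractive distances to the left of $x$ are sources.

The mirror statements hold for sources. In particular, a source $x$ has a sink at an attractive distance to its right, and so all sinks in $(x,x+R]$ have the parity opposite to $x$. We conclude that
\begin{equation}
\begin{gathered}
\text{if $x$ is a source, $y$ is a sink and $0<y-x\leq R$,}\\
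\text{then $y-x$ is attractive or neutral.}
\end{gathered}
\label{rule}
\end{equation}
If moreover $y-x\leq M/2$, then $y-x$ is attractive.

\emph{Step 2: blocks.} Define the reduced position of a source $x$ to be $x$, and that of a sink $y$ to be $y-H$. Every point has a point of the other type whose reduced position is within $L$ of its own.

Suppose that two points have reduced positions $\rho\leq\rho'\leq\rho+M/4$. Replace the first by a source and the second by a sink, changing each reduced position by at most $L$. The distance from this source to this sink lies in $(0,M/2)$, so it is attractive. It follows that $\rho'-\rho\leq3L$.

Hence $S$ splits into classes, which we again call blocks. Reduced positions differ by at most $3L$ within a block, and by more than $M/4$ between blocks. In particular, the blocks follow one another on the line, and no attractive distance joins two of them.

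Let $U$ and $V$ be the sets of sources and sinks in a block. Each has more than $n/2$ elements, and all distances in $V-U$ are attractive. By Lemma \ref{lemma_sidon}(i), and since an element of $Q-P$ determines its two terms, there are $t$ and $\sigma$ such that
\begin{equation}
U\subset t+P_{\sigma},\ V\subset t+Q_{\sigma}\qquad\text{or}\qquad U\subset t-Q_{\sigma},\ V\subset t-P_{\sigma}.
\label{block}
\end{equation}
We call the block \emph{direct} in the first case and \emph{reflected} in the second, and we call $t$ its offset.

\emph{Step 3: the inclusions in (\ref{block}) are equalities.} To fix notation, suppose that the sources of the block are even. Let $N_{i}$ be the value of $N_{i}(x)$ at the first point of the block, and $N_{i}'$ the value of $N_{i}'(x)$ at its last point. These numbers do not change when points of the block are removed. By (\ref{sink}), its mirror image, and Lemma \ref{lemma_estimates},
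\begin{equation}
sN_{0}\leq N_{1}=O(sN_{0}),\qquad sN_{1}'\leq N_{0}'=O(sN_{1}').
\label{sizes}
\end{equation}
Remove the points of $V$ one at a time, and after that the points of $U$. When $x\in V$ is removed we have $\beta^{-}(x)=-2|U|/n$, and Lemma \ref{lemma_estimates} gives
\begin{equation*}
\psi(x)=N_{1}-\frac{2s|U|}{n}N_{0}+O(s^{2}N_{0}),\qquad\varphi(x)=(1+O(s))N_{1}'.
\end{equation*}
When $x\in U$ is removed we have $\beta^{+}(x)=0$, so that
\begin{equation*}
\psi(x)=(1+O(s))N_{0},\qquad\varphi(x)=(1+O(s))N_{0}'.
\end{equation*}
Adding the identities (\ref{removal}) and using (\ref{sizes}), we find
\begin{equation*}
W(S)-W\left(S\setminus(U\cup V)\right)\geq s^{2}N_{0}N_{1}'\left(|U|+|V|-\frac{2|U||V|}{n}-O(s)\right).
\end{equation*}
The left side is negative. On the other hand,
\begin{equation*}
|U|+|V|-\frac{2|U||V|}{n}=|U|\left(1-\frac{|V|}{n}\right)+|V|\left(1-\frac{|U|}{n}\right)\geq\frac{1}{2}
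\end{equation*}
unless $|U|=|V|=n$. This proves the claim.

\emph{Step 4: adjacent blocks.} Let $U\cup V$ and $U'\cup V'$ be adjacent blocks, in this order. Suppose first that all distances in $V'-U$ exceed $R$. Cut $S$ between the two blocks into $S_{1}$ and $S_{2}$. If $x\in S_{1}$ and $y\in S_{2}$, then
\begin{equation*}
y-x>R-2H-6L>M+L.
\end{equation*}
So $a(y-x)$ can be non-zero only if $y-x$ is repulsive. In that case $a(y-x)>0$, and by Step 1 the point $x$ is a sink and $y$ is a source, so that $\varphi(y)\psi(x)>0$. Thus every term on the right side of (\ref{cut}) is non-negative, which contradicts $W(S)<0$.

Hence some distance in $V'-U$ is at most $R$, and by (\ref{rule}) it is neutral. The other distances in $V'-U$ are within $6L$ of it. By (\ref{rule}) they are neutral too, and they are of the same kind.

If $V'-U\subset M+P-Q$, then by Lemma \ref{lemma_sidon}(i) the set $U$ lies in a translate of $Q$ or of $-P$. This contradicts (\ref{block}) and Lemma \ref{lemma_sidon}(ii). Therefore $V'-U\subset M+Q-P$, and for some $t$ we have
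\begin{equation*}
U\subset t+P,\ V'\subset t+M+Q\qquad\text{or}\qquad U\subset t-Q,\ V'\subset t+M-P.
\end{equation*}
By Lemma \ref{lemma_sidon}(ii), the two blocks are both direct or both reflected, and their offsets are $t$ and $t+M$. Let $\sigma$ and $\tau$ be their letters. The definition of a neutral distance gives $\sigma\rightarrow\tau$ in the direct case and $\tau\rightarrow\sigma$ in the reflected case. Hence $S$ or $-S$ is a translate of the code of a path.

\emph{Step 5: signs.} Now let $S$ be the code itself. Take $Z=e_{1}$ and either choice of $Z'$, and let $x$ be an odd point of the first block. Then $N_{1}(x)=1+O(s)$ and $N_{0}(x)=O(s)$, so $\psi(x)>0$. Also $\beta^{+}(x)=0$, so $\varphi(x)>0$. By (\ref{removal}), $W(S)>W(S\setminus\{x\})\geq0$. Thus $T(S)_{01}$ and $T(S)_{11}$ are positive. The mirror argument, with $Z'=e_{0}$ and an even point of the last block, shows that $T(S)_{00}>0$. The negative entry must therefore be $T(S)_{10}$. $\square$

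\begin{corollary}
\label{corollary_alternative}
If (\ref{words}) holds, then $T(S)\geq0$ for all finite $S$. If (\ref{words}) fails, then for any non-zero $Z,Z'\in\mathbb{R}^{2}$ there is a finite set $S$ with $Z'\cdot T(S)Z<0$.
\end{corollary}

\textbf{Proof:} A set whose transfer matrix has a negative entry contains a critical set. So the first claim follows from Propositions \ref{proposition_code} and \ref{proposition_minimal}.

If (\ref{words}) fails, the same propositions give a set $S$ for which $T=T(S)$ has $T_{10}<0$ and three positive entries. By (\ref{symmetry}),
\begin{equation*}
\Omega:=T(1-S)\,T(S)=\begin{pmatrix}T_{00}T_{11}+T_{01}T_{10}&2T_{01}T_{11}\\ 2T_{00}T_{10}&T_{00}T_{11}+T_{01}T_{10}\end{pmatrix}.
\end{equation*}
The diagonal entries are equal and the other two have opposite signs, so the eigenvalues of $\Omega$ are not real. Hence $Z$ and $\Omega Z$ are linearly independent, and
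\begin{equation*}
Z'\cdot\Omega^{m}Z=\alpha\lambda^{m}\cos(m\vartheta+\vartheta_{0})
\end{equation*}
with $\alpha,\lambda>0$ and $0<\vartheta<\pi$. This is negative for some $m\geq1$. By (\ref{cut}), $\Omega^{m}$ is the transfer matrix of a union of widely separated even translates of $S$ and $1-S$. $\square$

\section{The existence of the point field}
\label{section_existence}

Put $c=s(1+s)^{2}/2$ and $c'=s(1-s)^{2}/2$. Then $k(j)=c+(-1)^{j}c'+a(j)$ for $j\geq1$, and
\begin{equation*}
\widehat{k}(z):=\sum_{j\geq1}k(j)z^{j}=\frac{cz}{1-z}-\frac{c'z}{1+z}+\sum_{j=1}^{R}a(j)z^{j}.
\end{equation*}
Let $r=1/(1+sc)$ and $r_{1}=1-sc(1-s)$. For small $s$ we have $r<r_{1}<1$. The symbol of Theorem \ref{theorem_matrices} is
\begin{equation}
f(z)=\frac{1-\widehat{k}(r_{1}z)}{\widehat{k}(r)-\widehat{k}(r_{1}z)}.
\label{symbol}
\end{equation}
After multiplication by $1-r_{1}^{2}z^{2}$, the numerator and the denominator are polynomials of degree at most $R+2$. Their coefficients are affine functions of the $a(j)$, defined over $\mathbb{Q}$. The next lemma shows that the denominator does not vanish on the unit circle.

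\begin{lemma}
\label{lemma_root}
The only zero of $\widehat{k}(z)-\widehat{k}(r)$ in the disc $|z|\leq r_{1}$ is $z=r$, and $\widehat{k}'(r)>0$.
\end{lemma}

\textbf{Proof:} Since $c/(1-r)=1/(sr)$, in this disc we have
\begin{equation*}
\frac{\widehat{k}(z)-\widehat{k}(r)}{z-r}=\frac{1}{sr(1-z)}-\frac{c'}{(1+r)(1+z)}+O(s).
\end{equation*}
At $z=r$ the right side is positive. Suppose that it vanishes at a point $z$ of the disc. Multiplying by $s(1-z^{2})$ and using $r=1+O(s^{2})$, we get
\begin{equation*}
(1+z)\left(1+O(s^{2})\right)=\frac{sc'(1-z)}{1+r}.
\end{equation*}
Since $c'/c=1-4s+O(s^{2})$, it follows that $|1+z|\leq sc'(1+O(s^{2}))<1-r_{1}$. This contradicts $|z|\leq r_{1}$. $\square$

Let $\theta=1/\widehat{k}(r)$. As $\widehat{k}(r)=1/s+O(s)$, we have $0<\theta<1$. Define $G(j)$ by the Taylor expansion
\begin{equation*}
\widehat{G}(z)=\frac{\widehat{k}(z)}{1-\theta\widehat{k}(z)}=\sum_{j\geq1}G(j)z^{j},
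\end{equation*}
put $G(j)=0$ for $j\leq0$, and let $g(j)=r^{j}G(j)$. By Lemma \ref{lemma_root}, the function $\widehat{G}(z)-\gamma/(1-z/r)$ is holomorphic near the disc $|z|\leq r_{1}$, where
\begin{equation*}
\gamma=\frac{1}{\theta^{2}r\,\widehat{k}'(r)}>0.
\end{equation*}
Hence $g(j)\rightarrow\gamma$ as $j\rightarrow+\infty$, and the Laurent coefficients of $\widehat{G}$ on the circle $|z|=r_{1}$ are $G(j)-\gamma r^{-j}$, $j\in\mathbb{Z}$. Since $f(z)=\theta-\theta(1-\theta)\widehat{G}(r_{1}z)$, the kernel of $f$ is
\begin{equation}
K(j)=(r_{1}/r)^{j}\left[\theta\one_{\{0\}}(j)+\theta(1-\theta)\left(\gamma-g(j)\right)\right].
\label{kernel}
\end{equation}

The factor $(r_{1}/r)^{j}$ amounts to conjugation by a diagonal matrix and does not affect (\ref{cylinder}). Fix finite sets $S\subset\Lambda$. Let $\delta$ be the diagonal matrix on $\Lambda$ with entries $\delta(x)=\one_{S}(x)-\theta$, and let $g$ also denote the strictly triangular matrix $(g(x-y))_{x,y\in\Lambda}$. Taking a factor $\theta$ or $1-\theta$ out of each row in (\ref{cylinder}), we obtain
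\begin{equation}
\frac{\pi_{\Lambda}(S)}{\theta^{|S|}(1-\theta)^{|\Lambda\setminus S|}}=\det\left(I-\delta g+\gamma\,\delta\one\one^{T}\right)=1+\gamma\,\one^{T}(I-\delta g)^{-1}\delta\one.
\label{cylinder_chains}
\end{equation}

For a finitely supported function $D:\mathbb{Z}\rightarrow[0,1]$, let $T(D)$ be the expected transfer matrix of the random set that contains each $x$ independently with probability $D(x)$. Put $F(D)=\frac{1}{2}\one^{T}T(D)\one$. Since $u_{x}\cdot\one=1+s$, formula (\ref{chains}) gives
\begin{equation}
F(D)=1+c\sum_{x_{1}<\cdots<x_{h}}D(x_{h})k(x_{h}-x_{h-1})D(x_{h-1})\cdots k(x_{2}-x_{1})D(x_{1}).
\label{F}
\end{equation}

\begin{lemma}
\label{lemma_limit}
Let $D_{N}$ equal $\one_{S}$ on $\Lambda$, $\theta$ on $[-N,N]\setminus\Lambda$, and zero elsewhere. Then $r^{2N}F(D_{N})$ converges, as $N\rightarrow\infty$, to a positive multiple of $\pi_{\Lambda}(S)$.
\end{lemma}

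\textbf{Proof:} For $m\geq0$ put
\begin{equation}
\chi(m)=1+\theta\sum_{j=1}^{m}G(j),\qquad\text{so that}\quad r^{m}\chi(m)\rightarrow\kappa:=\frac{\theta\gamma}{1-r}.
\label{chi}
\end{equation}
For large $N$ we have $D_{N}=\theta\one_{[-N,N]}+\delta$. Substitute this in (\ref{F}), expand, and group the terms according to the points $y_{1}<\cdots<y_{h}$ at which $\delta$ is chosen. Between two consecutive such points the sum over the other points is $G(y_{i+1}-y_{i})$, because $\widehat{G}=\widehat{k}+\theta\widehat{k}^{2}+\cdots$. The sums over the points before $y_{1}$ and after $y_{h}$ are $\chi(N+y_{1})$ and $\chi(N-y_{h})$. Thus
\begin{align*}
F(D_{N})={}&1+c\theta\sum_{m=0}^{2N}\chi(m)\\
&+c\sum_{y_{1}<\cdots<y_{h}}\chi(N-y_{h})\delta(y_{h})G(y_{h}-y_{h-1})\cdots G(y_{2}-y_{1})\delta(y_{1})\chi(N+y_{1}).
\end{align*}
Multiply by $r^{2N}$. The first line tends to $c\theta\kappa/(1-r)=c\kappa^{2}/\gamma$. In the second line $r^{2N}\chi(N-y_{h})\chi(N+y_{1})$ tends to $\kappa^{2}r^{y_{h}-y_{1}}$, and this power of $r$ turns each $G$ into $g$. Hence the limit is $c\kappa^{2}/\gamma$ times the right side of (\ref{cylinder_chains}). $\square$

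\textbf{Proof of Theorem \ref{theorem_matrices}:} Suppose that (\ref{words}) holds. By Corollary \ref{corollary_alternative} all transfer matrices are non-negative, so $F(D_{N})\geq0$. By Lemma \ref{lemma_limit} all the numbers $\pi_{\Lambda}(S)$ are non-negative, and $f$ is admissible.

Suppose that (\ref{words}) fails. By Corollary \ref{corollary_alternative} there is a finite set $S$ with
\begin{equation}
(u_{1}+ru_{0})\cdot T(S)(u_{0}+ru_{1})<0.
\label{negative}
\end{equation}
After an even translation we may assume that $S$ lies in an interval $\Lambda=[1,2m]$, at distance more than $R$ from its complement. By (\ref{cut}) and independence,
\begin{equation*}
T(D_{N})=T(\theta\one_{[2m+1,N]})\,T(S)\,T(\theta\one_{[-N,0]}).
\end{equation*}
Formula (\ref{chains}) gives
\begin{equation*}
T(\theta\one_{[-N,0]})\one=\one+s(1+s)\theta\sum_{x=-N}^{0}\chi(N+x)u_{x}.
\end{equation*}
By (\ref{chi}) and dominated convergence, $r^{N}$ times this vector tends to a positive multiple of $\sum_{x\leq0}r^{-x}u_{x}$, that is, of $u_{0}+ru_{1}$. In the same way, $r^{N}T(\theta\one_{[2m+1,N]})^{T}\one$ tends to a positive multiple of $u_{1}+ru_{0}$. So the limit of $r^{2N}F(D_{N})$ is negative by (\ref{negative}). By Lemma \ref{lemma_limit}, $\pi_{\Lambda}(S)<0$, and $f$ is not admissible. $\square$

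\section{Example: kernels that encode polynomials}
\label{section_example}

\textbf{Proof of Theorem \ref{theorem_polynomial}:} Let $e$ be the total degree of $\Phi$. Consider the space of polynomials in $m_{1},\ldots,m_{\nu}$ of degree at most $e$, with the basis of monomials. Let $A_{i}$ be the substitution $m_{i}\mapsto m_{i}+1$, let $\ell^{T}$ be evaluation at the origin, and let $v=\Phi(t,\cdot)$. Then the product in (\ref{words}) equals $\Phi(t,m)$, where $m_{i}$ is the number of factors $A_{i}$.

Divide the matrices by a large integer, and divide $v$ by a large integer times $(1+t^{2})^{e}$. The signs of the products do not change, and all entries now lie in $[-1,1]$ for every real $t$. It remains to apply Theorem \ref{theorem_matrices} and clear denominators. $\square$

\textbf{Proof of Corollary \ref{corollary_semialgebraic}:} Take $\Phi(t,m)=4(m-t)^{2}-1$. The symbol $f_{t}$ is admissible exactly when
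\begin{equation*}
t\in\left(-\infty,-\tfrac{1}{2}\right]\cup\left\{\tfrac{1}{2},\tfrac{3}{2},\tfrac{5}{2},\ldots\right\}.
\end{equation*}
This set has infinitely many connected components. For large $d$ it is the preimage of the set of admissible symbols under a polynomial map $\mathbb{R}\rightarrow\mathbb{R}^{2d+2}$. The preimage of a set that is semialgebraic, or definable in an o-minimal structure, would be a finite union of points and intervals. $\square$

\begin{corollary}
\label{corollary_toeplitz}
There is an integer $R$ for which the following problem is undecidable. Given a sequence $\mathcal{L}:\mathbb{Z}\rightarrow\mathbb{Q}$ that is constant for $j<0$ and has period two for $j>R$, determine whether all finite principal minors of the matrix $(\mathcal{L}(x-y))$ are non-negative.
\end{corollary}

\textbf{Proof:} Let $\mathcal{L}(j)=\one_{\{0\}}(j)+c-k(j)$, and let $k_{S}=(k(x-y))_{x,y\in S}$. By (\ref{F}), the minor on $S$ is
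\begin{equation*}
\det\left(I-k_{S}+c\one\one^{T}\right)=1+c\,\one^{T}(I-k_{S})^{-1}\one=\tfrac{1}{2}\one^{T}T(S)\one.
\end{equation*}
By Corollary \ref{corollary_alternative}, all these minors are non-negative if and only if (\ref{words}) holds. Now use the matrices above with the polynomial from the proof of Theorem \ref{theorem_undecidable}. $\square$

The kernels (\ref{kernel}) decay exponentially, but they do not have finite range, and the degree $d$ given by the construction is very large. We do not know whether admissibility is decidable when the symbol is a Laurent polynomial. The proof also uses the lattice in an essential way, and it leaves open the corresponding question for translation-invariant kernels on the real line.

\appendix

\section{Proof of Lemma \ref{lemma_sidon}}

We use one fact. If a linear combination of distinct powers of $10$, with integer coefficients of absolute value at most $4$, is zero, then all its coefficients are zero.

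(i) For $u\in U$ and $v\in V$ write $v-u=y(u,v)-x(u,v)$ with $x(u,v)\in X$ and $y(u,v)\in Y$. This representation is unique. Apply the fact to the identity
\begin{equation*}
(v-u)+(v'-u')=(v-u')+(v'-u),
\end{equation*}
from which $H$ cancels. In the free abelian group with basis $[y]$, $y\in Y$, we get
\begin{equation*}
[y(u,v)]-[y(u',v)]=[y(u,v')]-[y(u',v')].
\end{equation*}
If the left side is always zero, then $y(u,v)$ does not depend on $u$. If it is non-zero for some $u$ and $u'$, then it determines $y(u,v)$, so $y(u,\cdot)$ is constant. The same identity then shows that $y(u'',\cdot)$ is constant for every $u''$.

Thus $y$ is independent of one of its two arguments, and by the same reasoning so is $x$. They cannot both be independent of the same argument, since $|U|,|V|\geq2$. If $x=x(u)$ and $y=y(v)$, then $u-x(u)=v-y(v)$ is a constant $t$, which gives the first alternative. If $x=x(v)$ and $y=y(u)$, then $u+y(u)=v+x(v)$ is a constant $t$, which gives the second.

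(ii) The non-zero differences of elements of $P$ and those of elements of $Q$ are all distinct. Hence two different translates of one of the sets $\pm P$, $\pm Q$ have at most one common point, and so do a translate of $\pm P$ and a translate of $\pm Q$. The common points of $t+P$ and $t'-P$ correspond to the solutions of $p+p'=t'-t$ with $p,p'\in P$, and there are at most two of these. The same holds for $Q$. $\square$

\end{document}
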